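# LEARNING TO ASCEND: LOSS MAXIMIZATION BY ALIGNED DIRECT FEEDBACK DYNAMICS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Direct feedback propagation (DFP) trains feedback matrices to follow the chain of transposed forward weights, while a penalty keeps those weights near orthogonality. We ask whether feedback that follows this chain accurately must make the network learn, and show that it can do the opposite. We study continuous-time DFP in square linear networks of depth $L$ with whitened inputs. When orthogonality is enforced exactly and the target is sufficiently small, the outcome is decided by the sign of the Chebyshev polynomial $U_{L-1}(1-\varphi/2)$, where $\varphi$ is the ratio of forward to feedback learning rates. If the sign is negative, almost every initialization with feedback of norm at most one converges to the *largest* loss among orthogonal maps of the initial determinant, although the feedback converges to that of backpropagation. For exact orthogonality and targets of fixed spectral norm $\alpha\in(0,1)$, failure first becomes possible at $\varphi\sim\pi^2/((1+\alpha)L^2)$ as $L\to\infty$. For isotropic targets, we also obtain exact local stability thresholds at every penalty weight of at least $(L+2)/4$.

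## 1 INTRODUCTION

Backpropagation (BP) passes errors through the layers one after another. Direct feedback alignment (Nøkland, 2016) removes this dependency by sending the output error to each layer through a fixed random matrix. Direct feedback propagation (Casnici et al., 2026) learns these matrices instead. Each one relaxes toward the next, multiplied by a transposed forward weight, and an orthogonality penalty keeps the resulting chain well conditioned.

The theory of DFP concerns alignment. For bounded weights and updates, the asymptotic distance between the learned feedback and the linear BP pathway is $O(\varphi)$. This suggests that a small distance has a small effect on learning.

In this work, we ask: **can DFP stay aligned with BP and still learn the wrong function?** It can, through the interaction of its two ingredients. The penalty leaves a large gradient normal to the orthogonal matrices, which it cancels. Lagging feedback rotates a small part of that gradient into the tangent directions, where nothing cancels it. This changes the motion of a layer, and hence the lag seen by all earlier layers. Our contributions are as follows:

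- For exact orthogonality and small targets, we show that minimization and maximization of the loss alternate as depth or $\varphi$ grows. Maximization can occur with arbitrarily small tracking error throughout training (Section 4.1).
- For isotropic targets and an explicit range of finite penalties, we locate the ratio at which the correct solution first loses stability. Under a bound on the target, we also locate the ratio at which a sign-reversed solution first gains it (Section 4.2).
- For exact orthogonality and targets of fixed norm below one, we determine the onset of failure with its sharp constant at large depth (Section 4.3).

## 2 BACKGROUND AND RELATED WORKS

### 2.1 Backpropagation

Let $n,L\ge2$ and $\Theta_0,\dots,\Theta_{L-1}\in\mathbb R^{n\times n}$. Write $X_\ell=\Theta_{\ell-1}\cdots\Theta_0$, with $X_0=I$ and $W=X_L$. For inputs with $\mathbb E[xx^\top]=I$, the squared error is, up to a constant,

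$$\mathcal L(W)=\tfrac12\|W-Y\|^2,\qquad Y=\mathbb E[yx^\top],\qquad \alpha=\|Y\|_2. \tag{1}$$

Here $\|\cdot\|$ is the Frobenius norm and $\|\cdot\|_2$ the spectral norm. We have $\alpha\le1$ whenever $\mathbb E[yy^\top]\preceq I$. The BP gradient in $\Theta_\ell$ is $\Psi^\star_{\ell+1}(W-Y)X_\ell^\top$, where

$$\Psi_\ell^\star=\Theta_\ell^\top\cdots\Theta_{L-1}^\top,\qquad\Psi_L^\star=I. \tag{2}$$

### 2.2 Direct Feedback Propagation

DFP replaces $\Psi^\star_\ell$ by a matrix $\Psi_\ell$ trained on the local loss $\mathcal L_{\Psi_\ell}=\frac12\|\Psi_\ell-\Theta_\ell^\top\Psi_{\ell+1}\|^2$, with $\Psi_L=I$. Averaged over the data and written in the time unit of the feedback, Equation 14 of Casnici et al. (2026) becomes

$$\begin{aligned}\dot\Psi_\ell&=\Theta_\ell^\top\Psi_{\ell+1}-\Psi_\ell,\\ \dot\Theta_\ell&=-\varphi\big[\Psi_{\ell+1}(W-Y)X_\ell^\top+4\eta_\perp\Theta_\ell(\Theta_\ell^\top\Theta_\ell-I)\big],\end{aligned} \tag{3}$$

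where $\varphi>0$ and $\eta_\perp$ is the penalty weight. As $\eta_\perp\to\infty$, initially orthogonal weights stay in $O(n)$ and follow

$$\dot\Theta_\ell=-\varphi\,\Theta_\ell\operatorname{skew}\big(\Theta_\ell^\top\Psi_{\ell+1}(W-Y)X_\ell^\top\big), \tag{4}$$

with $\operatorname{skew}A=(A-A^\top)/2$ (Appendix A.7). We call this system *orthogonal DFP*.

A state is *admissible* if all $\Theta_\ell$ are orthogonal and all $\|\Psi_\ell\|_2\le1$. Admissible states form a compact set. It is forward invariant under orthogonal DFP, since $\Psi_\ell(t)$ is an average of $\Psi_\ell(0)$ and past values of $\Theta_\ell^\top\Psi_{\ell+1}$. "Almost every" refers to Haar measure times Lebesgue measure. The *exact initialization* of Casnici et al. takes orthogonal weights and $\Psi_\ell=\Psi_\ell^\star$.

Under Equation 4, $W$ stays in one connected component of $O(n)$. *Minimizer* and *maximizer* always mean global ones on that component.

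### 2.3 Related Work

The closest result is the tracking theorem of Casnici et al. (2026), which sends $\varphi$ to zero at fixed depth and is consistent with ours. Girotti et al. (2021) analyze convergence with fixed feedback. Kunin et al. (2020) study feedback that relaxes toward the transposed weights, and find that all minima of a scalar two-layer network are sinks. Hao et al. (2026) show empirically that gradient cosines can conceal failures of feedback alignment.

Delays are known to destabilize minima in pipelined training. Yang et al. (2021) derive step-size limits for quadratic models, including unequal forward and backward delays. Holanda & Cunha (2026) find a Hopf instability near interpolating minima. Spurious attractors are also known in gradient-based learning in games (Mazumdar et al., 2020). To our knowledge, almost-global convergence to the maximum of the loss under asymptotically exact feedback has not been described.

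Our main inequality uses the methods of dissipativity (Willems, 1972) and sector conditions (Zames, 1966). Pehle & Slotine (2026) apply related wave and impedance ideas to a different unlocked algorithm. The constant in our inequality is that of the discrete Wirtinger inequality of Fan et al. (1955).

## 3 METHODOLOGY

Both systems are invariant under orthogonal changes of basis in the hidden layers. For orthogonal DFP, we remove this freedom by defining

$$\begin{gathered}Z_\ell=X_\ell^\top\Psi_\ell W,\qquad D_\ell=I-Z_\ell,\qquad G=\varphi(I-W^\top Y),\\ g=\operatorname{skew}G,\qquad v_\ell=g-\operatorname{skew}(D_\ell G),\qquad\Omega_\ell=v_1+\dots+v_\ell.\end{gathered} \tag{5}$$

Then $D_L=0$, and $\|D_\ell\|=\|\Psi_\ell-\Psi_\ell^\star\|$ is the tracking error. The gradient of $\mathcal L$ on $O(n)$ is $Wg/\varphi$. Equation 4 reads $\dot\Theta_\ell=-X_{\ell+1}v_{\ell+1}X_\ell^\top$, so $\dot X_\ell=-X_\ell\Omega_\ell$. Consequently,

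$$\dot W=-W\Omega_L,\qquad \dot D_\ell=D_{\ell+1}-D_\ell+\sum_{j>\ell}v_j+\Omega_\ell D_\ell-D_\ell\Omega_L, \tag{6}$$

$$\varphi\dot{\mathcal L}=-\langle g,\Omega_L\rangle. \tag{7}$$

Under BP, we would have $\Omega_L=Lg$.

The equilibria of orthogonal DFP are the states with $D=0$ and $g=0$. At such a state, $H=W_*^\top Y$ is symmetric, with eigenvalues $h_i$. We put $W=W_*e^A$ with $A$ skew and linearize in an eigenbasis of $H$. The symmetric parts of the $D_\ell$ evolve autonomously, with all eigenvalues equal to $-1$. Setting them to zero, the entries with index $i<j$ obey the scalar system

$$\dot D_\ell=D_{\ell+1}-D_\ell+S_\ell,\qquad S_\ell=\sum_{r>\ell}v_r,\qquad v_\ell=g-PD_\ell, \tag{8}$$

closed by $\dot A=-S_0$ and $g=kA$. Here

$$h=(h_i+h_j)/2,\qquad k=\varphi h,\qquad P=\varphi(1-h).$$

For $\sigma\ne-1$, the input $g=e^{\sigma t}$ gives a unique solution of Equation 8 proportional to $e^{\sigma t}$. Write its output as $S_0=M_P(\sigma)g$. The eigenvalues other than $-1$ are then the roots of

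$$\sigma+kM_P(\sigma)=0. \tag{9}$$

Eliminating $D$ gives $S_L=0$, $S_{L-1}=g$ and

$$S_{\ell-1}-(2-P)S_\ell+S_{\ell+1}=\sigma(g-S_{\ell-1}+S_\ell),\qquad 1\le\ell<L. \tag{10}$$

At $\sigma=0$, this is the recursion for Chebyshev polynomials of the second kind. Hence

$$M_P(0)=U_{L-1}(1-P/2)=\frac{\sin L\theta}{\sin\theta},\qquad P=4\sin^2\frac\theta2. \tag{11}$$

The factor $L$ of BP is thus replaced by a factor that can be negative. Indeed, the steady layer velocities are $v_\ell=g\cos((L-\ell+\frac12)\theta)/\cos\frac\theta2$, so alternate groups of layers work against each other. The first sign change occurs at $P=\lambda$, where

$$a=\frac{\pi}{2L},\qquad\lambda=4\sin^2a.$$

The following inequality controls the feedback cascade all the way up to this value.

**Lemma 1 (Cascade inequality).** *There are weights $w_1,\dots,w_{L-1}>0$, depending only on $L$, with the following property. Let $0<\rho\le\lambda$, and let $T$ be a linear operator on a real inner product space with $\|Tx\|^2\le\rho\langle Tx,x\rangle$ for all $x$. Take any vectors $u_1,\dots,u_L$ and $D_1,\dots,D_L$ with $D_L=0$. Put $d_\ell=D_\ell-D_{\ell+1}$ for $1\le\ell<L$, and $d_0=d_L=0$. Then*

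$$\sum_{\ell=1}^{L-1}w_\ell\langle d_\ell,u_{\ell+1}+d_{\ell+1}-d_\ell\rangle\le\sum_{\ell=1}^L\langle u_\ell,u_\ell+TD_\ell\rangle-\frac{\lambda-\rho}8\sum_{\ell=1}^{L-1}\|d_\ell\|^2-\|u_L-d_{L-1}\|^2. \tag{12}$$

All proofs are given in Appendix A.

## 4 RESULTS

### 4.1 Ascent under accurate alignment

**Theorem 1 (Direction of learning).** *Fix $n,L,\varphi$ with $m=U_{L-1}(1-\varphi/2)\neq0$. There are $\alpha_0,C>0$ such that, for $0<\alpha\le\alpha_0$, orthogonal DFP has the following properties.*

*(a) Every admissible trajectory converges to an equilibrium, so $\Psi_\ell-\Psi_\ell^\star\to0$. Under exact initialization, $\|\Psi_\ell-\Psi_\ell^\star\|\le C\alpha$ at all times.*

*(b) For almost every admissible initial state, $W$ converges to a minimizer of $\mathcal L$ if $m>0$, and to a maximizer if $m<0$.*

*(c) Let $Y=\alpha Y_0$ with $Y_0$ fixed. Under exact initialization with independent Haar weights, the outcome in (b) has probability tending to one as $\alpha\to0$.*

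For example, at $\varphi=1/30$ the loss is minimized at depths 2 to 17, maximized at depths 18 to 34, and minimized again at depths 35 to 51. For $\varphi\ge4$, odd depths minimize and even depths maximize.

Since $\Psi^\star_\ell$ is orthogonal, part (a) shows that, under exact initialization, every error vector delivered to a layer has cosine $1-O(\alpha^2)$ with its BP counterpart throughout training. This holds in the runs that maximize the loss as well as in those that minimize it.

### 4.2 Thresholds at a finite penalty

We now allow larger targets and return to Equation 3. Let $Y=\alpha I$ with $0<\alpha<1$, and let $\eta_\perp\ge(L+2)/4$. Define $s_+\in(\alpha^{1/L},1)$ and $s_-\in(0,1)$ by

$$\chi_\pm:=s_\pm^{L-2}(s_\pm^L\mp\alpha)=4\eta_\perp(1-s_\pm^2). \tag{13}$$

Each root exists and is unique, by monotonicity of the two sides on its interval.

Let $\mathcal M_\pm$ be the set of states in which every $\Theta_\ell/s_\pm$ is orthogonal, $W=\pm s_\pm^LI$, and $\Psi=\Psi^\star$. Both are manifolds of equilibria. On $\mathcal M_-$, every prediction is a negative multiple of the least-squares prediction. For orthogonal DFP, set $s_\pm=1$ and $\chi_\pm=1\mp\alpha$.

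We call such a manifold *attracting* if all transverse eigenvalues have negative real part, so that nearby trajectories converge to a point on it. We call it *unstable* if some eigenvalue has positive real part.

**Theorem 2 (Exchange of stability).** *In this setting, for Equation 3 or for orthogonal DFP, let $\varphi_\pm=\lambda/\chi_\pm$.*

*(a) $\mathcal M_+$ is attracting for $\varphi<\varphi_+$ and unstable for $\varphi_+<\varphi<(4-\lambda)\varphi_+$.*

*(b) $\mathcal M_-$ is unstable for $\varphi<\varphi_-$. If $\alpha(1+L\tan^2a)<s_-^L$, it is attracting on a nonempty open interval of ratios with left endpoint $\varphi_-$.*

For a concrete case, take $L=2$, $\eta_\perp=1$, $\alpha=0.1$ and $\varphi=3$. The polynomials that decide stability (Appendix A.5) are $\sigma^2+1.6\sigma-0.048$ at $\mathcal M_+$ and $\sigma^2+0.4\sigma+0.192$ at $\mathcal M_-$. Thus $W=0.82I$ is unstable, while $W=-0.78I$ attracts.

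### 4.3 Onset of failure

The next result rules out oscillations and other bad attractors until almost the same ratio.

**Theorem 3 (No earlier failure).** *Suppose that $\alpha\le1$ and $\varphi(1+\alpha)\le\pi^2/(L+3)^2$. Then every admissible trajectory of orthogonal DFP converges to an equilibrium. For almost every admissible initial state, $W$ converges to a minimizer.*

Let $\varphi^*$ be the infimum of the ratios at which, for some target of norm $\alpha$, orthogonal DFP fails to converge to a minimizer from a set of admissible states of positive measure. If $0<\alpha<1/(1+L\tan^2a)$, Theorems 2 and 3 give, at every width $n\ge2$,

$$\frac{\pi^2}{(L+3)^2}\le(1+\alpha)\varphi^*\le4\sin^2\frac\pi{2L}<\frac{\pi^2}{L^2}. \tag{14}$$

Since $L\tan^2a\to0$, it follows that $\varphi^*\sim\pi^2/((1+\alpha)L^2)$ for every fixed $\alpha\in(0,1)$.

Finally, the global outcomes persist when the constraint is replaced by a strong penalty.

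**Proposition 4 (Strong penalties).** *Let $Y$ have distinct singular values. Under the hypotheses of Theorem 1 or 3, fix an admissible initial state from which orthogonal DFP converges to an extremizer $W_*$ of the stated kind. For all sufficiently large $\eta_\perp$, the solution of Equation 3 from that state converges to an equilibrium with $\Psi=\Psi^\star$ and $W=W_*+O(1/\eta_\perp)$.*

## 5 DISCUSSION AND FUTURE WORK

The local instability requires a residual. At an equilibrium with $W=Y$, the linearized forward equation does not involve the feedback. Its spectrum is that of BP together with $-1$, for every $\varphi$. Exempting one layer from the penalty makes such equilibria available for every target, so this is a natural remedy to test.

Our results cover square linear networks in continuous time. They do not cover the nonlinear networks, adaptive optimizers and mostly weaker penalties used in the experiments of Casnici et al. (2026). We have not quantified $\alpha_0$ in Theorem 1 or the penalty in Proposition 4. Whether the upper bound $4\sin^2(\pi/2L)$ in Equation 14 is exact at each depth remains open.

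## 6 CONCLUSION

In deep linear networks held near orthogonality, accurate feedback does not guarantee descent. For small targets and exact orthogonality, a Chebyshev polynomial in the learning-rate ratio decides whether DFP finds the best map or the worst one. In that constrained setting, the onset of failure scales as $L^{-2}$, so a ratio that works at one depth can reverse learning at another.

## A APPENDIX

### A.1 The cascade inequality

Let $c=\cos a$, so that $c^2=1-\lambda/4$. For $0\le\ell<L$, define

$$\kappa_\ell=\tan a\tan\ell a,\qquad\gamma_\ell=1-\kappa_\ell,\qquad r_\ell=c^2\gamma_\ell=\frac{c\cos(\ell+1)a}{\cos\ell a},\qquad w_\ell=2(1-r_\ell).$$

Then $w_\ell>0$, $\gamma_0=1$, $\gamma_{L-1}=0$, and $\gamma_\ell>0$ for $\ell<L-1$. The cosine addition formula gives $r_{\ell-1}(1+\kappa_\ell)=1$. Equivalently,

$$\kappa_\ell r_{\ell-1}=1-r_{\ell-1},\qquad1/\gamma_{\ell-1}=c^2(1+\kappa_\ell),\qquad1\le\ell<L. \tag{15}$$

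Let $Q(T)$ be the first sum on the right of Equation 12 minus the left side. It is affine in $T$, so

$$Q(T)=\tfrac\rho\lambda Q\big(\tfrac\lambda\rho T\big)+\big(1-\tfrac\rho\lambda\big)Q(0). \tag{16}$$

**First term.** Put $p_\ell=TD_\ell/\rho$, $b_\ell=p_\ell-p_{\ell+1}$ and $z_\ell=\frac12(w_{\ell-1}d_{\ell-1}-\lambda p_\ell)$. Then $z_L=d_{L-1}$, and the hypothesis on $T$ gives $\langle b_\ell,d_\ell-b_\ell\rangle\ge0$. Completing the square in $u$ yields

$$Q\big(\tfrac\lambda\rho T\big)=\sum_{\ell=1}^L\|u_\ell-z_\ell\|^2+J,\qquad J=\sum_{\ell=1}^{L-1}w_\ell\langle d_\ell,d_\ell-d_{\ell+1}\rangle-\sum_{\ell=1}^L\|z_\ell\|^2.$$

We claim that

$$\begin{aligned}J={}&\lambda\sum_{\ell=1}^{L-1}\langle b_\ell,d_\ell-b_\ell\rangle+\sum_{\ell=1}^{L-1}\kappa_\ell\big\|d_\ell-r_{\ell-1}d_{\ell-1}-\tfrac\lambda2p_\ell\big\|^2\\&+\lambda\sum_{\ell=1}^{L-2}\gamma_\ell^{-1}\big\|p_{\ell+1}-\gamma_\ell(p_\ell-\tfrac12d_\ell)\big\|^2.\end{aligned}$$

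The table lists all coefficients of the two sides. They agree by Equation 15, and the values of $\gamma_0$ and $\gamma_{L-1}$ account for the boundary indices.

| Term | Left | Right |
|---|---|---|
| $\langle d_\ell,d_\ell\rangle$ | $1-r_\ell^2$ | $\kappa_\ell+r_\ell(1-r_\ell)+\lambda\gamma_\ell/4$ |
| $\langle d_\ell,d_{\ell+1}\rangle$ | $-w_\ell$ | $-2\kappa_{\ell+1}r_\ell$ |
| $\langle d_\ell,p_\ell\rangle$ | $0$ | $\lambda(1-\kappa_\ell-\gamma_\ell)$ |
| $\langle d_\ell,p_{\ell+1}\rangle$ | $\lambda w_\ell/2$ | $-\lambda+\lambda\kappa_{\ell+1}r_\ell+\lambda$ |
| $\langle p_\ell,p_{\ell+1}\rangle$ | $0$ | $2\lambda-2\lambda$ |
| $\langle p_\ell,p_\ell\rangle$ | $-\lambda^2/4$ | $\lambda(-2+\lambda\kappa_\ell/4+\gamma_\ell+1/\gamma_{\ell-1})$ |

Thus $J\ge0$, and $Q(\frac\lambda\rho T)\ge\|u_L-d_{L-1}\|^2$.

**Second term.** The same completion of squares with $p=0$ gives

$$Q(0)\ge\|u_L-d_{L-1}\|^2+\sum_{\ell=1}^{L-1}(1-r_\ell^2)\|d_\ell\|^2-2\sum_{\ell=1}^{L-2}(1-r_\ell)\langle d_\ell,d_{\ell+1}\rangle.$$

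Apply $2\langle d_\ell,d_{\ell+1}\rangle\le\frac{r_\ell}c\|d_\ell\|^2+\frac c{r_\ell}\|d_{\ell+1}\|^2$. The resulting coefficient of $\|d_\ell\|^2$ is at least

$$1-r_\ell^2-\frac{r_\ell(1-r_\ell)}c-c\kappa_\ell=(1-c)\Big(1+\frac{r_\ell^2}c\Big)\ge\frac{1-c^2}2=\frac\lambda8.$$

Substituting both bounds into Equation 16 proves Lemma 1. ∎

### A.2 Roots of the characteristic equation

Call $(k,P)$ *stable* if all roots of Equation 9 have negative real part.

**Lemma 2.**

*(i) If $kM_P(0)<0$, Equation 9 has a positive root.*

*(ii) If $k>0$ and $0<P<\lambda$, then $(k,P)$ is stable.*

*(iii) For any $P_0$, every $(k,P)$ sufficiently near $(0,P_0)$ with $kM_P(0)>0$ is stable.*

*(iv) If $k_0<0$ and $|k_0|(2+L\tan^2a)<\lambda$, every $(k,P)$ sufficiently near $(k_0,\lambda)$ with $P>\lambda$ is stable.*

*Proof.* By Equation 10, $(1+\sigma)^{L-1}M_P(\sigma)$ is a polynomial in $(\sigma,P)$, and $M_P(\infty)=L$. The intermediate value theorem gives (i).

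Let $0<P\le\lambda$ and $\operatorname{Re}\sigma\ge0$. The amplitudes of the exponential solution of Equation 8 with $g=1$ satisfy $\sigma d_\ell=v_{\ell+1}+d_{\ell+1}-d_\ell$ and $d_{L-1}=1/(1+\sigma)$. Apply Lemma 1 on $\mathbb C\cong\mathbb R^2$, with $u=v$ and $T=\rho=P$. Its left side is nonnegative, so

$$\operatorname{Re}M_P(\sigma)\ge\frac{|\sigma|^2+(\lambda-P)/8}{|1+\sigma|^2}. \tag{17}$$

Taking real parts in Equation 9 proves (ii).

For the remaining parts, consider the monic polynomial $(1+\sigma)^{L-1}(\sigma+kM_P(\sigma))$. Suppose that, at a base point, it vanishes at zero with positive derivative and all its other roots have negative real part. At nearby parameters, the other roots stay in the left half-plane. The small root is real, and it is negative exactly when $kM_P(0)>0$. The base point $(0,P_0)$ has this property, which proves (iii).

For (iv), set $P=\lambda$ and $\theta=\pi/L$. Multiplying Equation 10 by $\sin\ell\theta$ and summing gives

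$$S_0\sin\theta=\sigma\sum_{\ell=1}^{L-1}\sin(\ell\theta)\,(g-S_{\ell-1}+S_\ell).$$

At $\sigma=0$ and $g=1$, we have $S_\ell=\sin\ell\theta/\sin\theta$, and the sum equals $\cot a+\frac L2\tan a$. Hence

$$\lambda M_\lambda'(0)=2+L\tan^2a,$$

and the hypothesis says that $1+k_0M_\lambda'(0)>0$.

Define $N(\sigma)=1/M_\lambda(\sigma)-1/(M_\lambda'(0)\sigma)$. By Equation 17, this rational function has no pole in the closed right half-plane, including infinity. Its real part is positive on the imaginary axis away from zero. By the minimum principle, it is also positive in the open right half-plane. A nonzero root with $\operatorname{Re}\sigma\ge0$ would satisfy

$$N(\sigma)+\frac{1/M_\lambda'(0)+k_0}\sigma=0,$$

which is impossible on taking real parts. Thus $(k_0,\lambda)$ is a base point of the required kind. Since $M_P(0)<0$ for $P$ just above $\lambda$, part (iv) follows. ∎

### A.3 From dissipation to convergence

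We use two standard results.

- **Gradient inequality** (Łojasiewicz, 1963). Near a point $x_*$, a real analytic function satisfies $|f-f(x_*)|^\vartheta\le C\|\nabla f\|$ for some $C$ and some $\vartheta\in[\frac12,1)$.
- **Avoidance of unstable points** (Lee et al., 2019). For a smooth diffeomorphism of a manifold, the points whose orbits converge to a fixed point with an eigenvalue of modulus greater than one form a null set. We apply this to time-one maps.

**Lemma 3.** *Let $\Gamma\ge0$ be a continuous function of the admissible state with $\Gamma^2\ge\|g\|^2+\|D\|^2$. Suppose that a trajectory of orthogonal DFP eventually satisfies*

$$V=\pm\varphi\mathcal L+R,\qquad0\le R\le C\Gamma^2,\qquad\dot V\le-\nu\Gamma^2$$

*for constants $C,\nu>0$. Then it converges to an equilibrium.*

*Proof.* Along the trajectory, $\Gamma^2$ is integrable and uniformly continuous, so $\Gamma\to0$. Therefore $\mathcal L$ has a limit $\mathcal L_\infty$. Covering the compact limit set of $W$ by finitely many neighborhoods gives $|\mathcal L-\mathcal L_\infty|^\vartheta\le C'\|g\|$ at large times. It follows that $(V-V_\infty)^\vartheta\le C''\Gamma$.

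If $V$ reaches $V_\infty$, then $\Gamma=0$ thereafter. Otherwise $-\frac d{dt}(V-V_\infty)^{1-\vartheta}\ge\nu'\Gamma$ for some $\nu'>0$, so $\Gamma$ is integrable. The speed of $(\Theta,\Psi)$ is $O(\Gamma)$, so the trajectory has finite length. Its limit has $\Gamma=0$. ∎

We also need the classical description of the extremizers. At a critical point,

$$\mathcal L(W_*e^A)=\mathcal L(W_*)+\sum_{i<j}\tfrac12(h_i+h_j)A_{ij}^2+O(\|A\|^3).$$

The $|h_i|$ are the singular values of $Y$, and $\mathcal L(W_*)$ is a constant minus $\sum_ih_i$. In particular, there are finitely many critical values.

If all sums $h_i+h_j$ with $i<j$ are nonnegative, at most one $h_i$ is negative, and it has the smallest modulus. Whether there is one is determined by $\det W_*\det Y$. All such points in a component therefore have the same loss, and they include the minimizers. Hence **a critical point that is not a minimizer has a pair with $h<0$**. Replacing $Y$ by $-Y$, **one that is not a maximizer has a pair with $h>0$**.

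### A.4 Proof of Theorem 1

Constants in this subsection depend only on $n,L,\varphi$, and we take $\alpha\le1$.

**Tracking.** Both $g$ and $G-\varphi I$ are $O(\alpha)$. The last two terms of Equation 6 are orthogonal to $D_\ell$, so the upper right derivative satisfies

$$\tfrac{d^+}{dt}\|D_\ell\|\le-\|D_\ell\|+C\alpha+C\sum_{j>\ell}\|D_j\|.$$

Downward induction on $\ell$ gives $\|D\|\le C\alpha$ at all large times, and at all times if $D(0)=0$.

**Convergence.** Restrict to those times and put $\Gamma^2=\|g\|^2+\|D\|^2$. Then $\Omega_\ell=O(\Gamma)$ and $\dot g=O(\alpha\Gamma)$. Moreover,

$$\dot D=\mathcal AD+\mathcal Bg+O(\alpha\Gamma),\qquad(\mathcal AD+\mathcal Bg)_\ell=D_{\ell+1}-D_\ell+\sum_{j>\ell}(g-\varphi\operatorname{skew}D_j).$$

The operator $\mathcal A+I$ is nilpotent. Define $\xi=D+\mathcal A^{-1}\mathcal Bg$, so that $\Gamma$ is comparable to $\|g\|+\|\xi\|$. The state $-\mathcal A^{-1}\mathcal Bg$ is the steady solution of Equation 8 with $P=\varphi$. By Equation 11,

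$$\dot\xi=\mathcal A\xi+O(\alpha\Gamma),\qquad\Omega_L=mg+O(\|\xi\|+\alpha\Gamma). \tag{18}$$

Choose a positive definite quadratic form $R_0$ whose derivative along $\dot\xi=\mathcal A\xi$ is $-\|\xi\|^2$. For $V=\operatorname{sgn}(m)\varphi\mathcal L+KR_0(\xi)$, Equations 7 and 18 give

$$\dot V\le-|m|\|g\|^2+C\|g\|\|\xi\|-K\|\xi\|^2+C(1+K)\alpha\Gamma^2.$$

Taking $K$ large and then $\alpha_0$ small yields $\dot V\le-\nu\Gamma^2$. Lemma 3 proves (a).

**Typical limits.** At any equilibrium, $|k|\le\varphi\alpha$ and $|P-\varphi|\le\varphi\alpha$ for every pair. Reduce $\alpha_0$ so that $M_P(0)$ has the sign of $m$ and $(k,P)$ lies in the neighborhood of Lemma 2(iii) for $P_0=\varphi$. By Appendix A.3, an equilibrium that is not of the kind stated in (b) has a pair with $km<0$. It is unstable by Lemma 2(i), and avoidance of unstable points proves (b).

**Exact initialization.** Now $\Gamma=O(\alpha)$ at all times, so Equation 18 gives $\|\xi(t)\|\le C\alpha e^{-t/2}+C\alpha^2$. With $F(W)=-\langle W,Y_0\rangle$ on $O(n)$,

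$$\dot W=-\alpha m\varphi\operatorname{grad}F(W)+O(\alpha e^{-t/2}+\alpha^2).$$

By Grönwall's inequality, $W(t/\alpha)$ converges on bounded intervals to the flow of $-m\varphi\operatorname{grad}F$.

Suppose $m<0$; the other case is symmetric. By the facts in Appendix A.3, this gradient ascent converges to a maximizer for almost every $W(0)$. At some finite time, it therefore exceeds all non-maximal critical values on its component by a positive margin. The same holds for DFP, with half the margin, once $\alpha$ is small.

Since $V=\text{const}-\alpha\varphi F+O(\alpha^2)$ is nonincreasing, $F$ can subsequently fall by only $O(\alpha)$. Thus, for almost every $W(0)$ and all sufficiently small $\alpha$, the limit is a maximizer. Dominated convergence proves (c). ∎

### A.5 Proof of Theorem 2

Negating $Y$, $\Theta_{L-1}$ and all $\Psi_\ell$ with $\ell<L$ preserves Equation 3. Using also changes of hidden bases, we may take $\Theta_\ell=sI$ and $Y=hI$, with $(s,\chi,h)=(s_\pm,\chi_\pm,\pm\alpha)$. Note that $0<\chi<2$.

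Write $\Theta_\ell=s(I+A_\ell)$ and $\Psi_\ell=s^{L-\ell}(I+E_\ell)$, with $E_L=0$ and $A=\sum_\ell A_\ell$. The linearization is

$$\begin{aligned}\dot E_\ell&=A_\ell^\top+E_{\ell+1}-E_\ell,\\ -\dot A_\ell/\varphi&=s^{2L-2}A+\chi\Big(E_{\ell+1}+\sum_{j<\ell}A_j^\top-A_\ell\Big)+4\eta_\perp s^2(A_\ell+A_\ell^\top).\end{aligned} \tag{19}$$

Symmetric and skew parts decouple, and each can be treated entrywise.

**Symmetric parts.** Suppose there is an eigenvalue with $\operatorname{Re}\sigma\ge0$. Put $q=1/(1+\sigma)$, so that $|q|\le1$. Then $E_{\ell+1}=\sum_{j>\ell}q^{j-\ell}A_j$, and the $A_\ell$ are not all zero. Multiplying the second equation by $\bar A_\ell$ and summing gives

$$-\frac{\operatorname{Re}\sigma}\varphi\sum_\ell|A_\ell|^2\ge(8\eta_\perp s^2-\chi)\sum_\ell|A_\ell|^2-\chi\sum_{j\ne\ell}|A_j||A_\ell|\ge(8\eta_\perp s^2-L\chi)\sum_\ell|A_\ell|^2.$$

By Equation 13, the last coefficient is $8\eta_\perp-(L+2)\chi>0$, a contradiction.

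**Skew parts.** Set $D_\ell=-E_\ell-\sum_{j\ge\ell}A_j$ and $v_{\ell+1}=-\dot A_\ell$. Equation 19 becomes exactly Equation 8, closed by $\dot A=-S_0$ and $g=kA$, with

$$k=\varphi hs^{L-2},\qquad P=\varphi\chi.$$

The remaining coordinates $A_0,\dots,A_{L-2}$ do not occur on the right side. They contribute as many zero eigenvalues as the dimension of $\mathcal M_\pm$. Transverse stability is therefore decided by Equation 9. Section 3 gives the same conclusion for orthogonal DFP, with $s=1$. For $L=2$, the equation is $\sigma^2+(1+2k)\sigma+k(2-P)=0$.

**Thresholds.** By Equation 11, $M_P(0)$ is positive for $0<P<\lambda$ and negative for $\lambda<P<4\sin^22a=(4-\lambda)\lambda$. At $\mathcal M_+$ we have $k>0$, so Lemma 2(i) and (ii) prove (a).

At $\mathcal M_-$ we have $k<0$, so Lemma 2(i) gives instability for $\varphi<\varphi_-$. At $\varphi=\varphi_-$, we have $|k|=\lambda\alpha/(s_-^L+\alpha)$. The hypothesis of Lemma 2(iv) then reads $\alpha(1+L\tan^2a)<s_-^L$, which proves (b). ∎

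### A.6 Proof of Theorem 3

Let $\rho=\varphi(1+\alpha)$. We first check that

$$\lambda-\rho>\tfrac12(L-1)\rho^2. \tag{20}$$

It suffices to take $\rho=\pi^2/(L+3)^2$. Use $\lambda\ge\pi^2/L^2-\pi^4/(12L^4)$ and multiply by $L^2(L+3)^2/\pi^2$. The left side is then at least $6L+9-\frac{\pi^2}{12}(1+3/L)^2>6L$, and the right side is less than $5L$.

**The local feedback losses.** Since $\alpha\le1$,

$$\|G-\tfrac\rho2I\|_2\le\tfrac12\varphi(1-\alpha)+\varphi\alpha=\tfrac\rho2.$$

Thus the operator $Tx=G^\top x$ on matrices satisfies the hypothesis of Lemma 1 at each time. Put $u_\ell=v_\ell Z_\ell$, so that $u_L=g$. We have $\mathcal L_{\Psi_\ell}=\frac12\|d_\ell\|^2$, and Equation 6 gives

$$\dot d_\ell=u_{\ell+1}+d_{\ell+1}-d_\ell+\Omega_\ell d_\ell-d_\ell\Omega_L.$$

The last two terms are orthogonal to $d_\ell$. The left side of Equation 12 is therefore $\frac d{dt}\sum_\ell w_\ell\mathcal L_{\Psi_\ell}$.

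**Non-orthogonality of the feedback.** Let $\Delta_\ell=I-Z_\ell Z_\ell^\top\succeq0$ and $\tau_\ell=\operatorname{tr}\Delta_\ell$. Dropping the index, we have $DZ^\top=\Delta-D^\top$. Since $v$ is skew and $\Delta$ is symmetric,

$$\begin{aligned}\langle u,u+G^\top D\rangle&=\|v\|^2+\langle v,DG\rangle+\langle v,(G^\top-v)\Delta\rangle\\&=\langle v,g\rangle+\big\langle v\Delta^{1/2},(G^\top-\varphi I)\Delta^{1/2}\big\rangle-\|v\Delta^{1/2}\|^2\\&\le\langle v,g\rangle+\tfrac{\rho^2}{16}\tau.\end{aligned} \tag{21}$$

The last step uses $\|G-\varphi I\|_2=\varphi\alpha\le\rho/2$.

Furthermore, $\dot\tau_\ell=-2\langle Z_\ell,d_\ell\rangle=\tau_{\ell+1}-\tau_\ell+\|d_\ell\|^2$, and $\tau_L=0$. Summation by parts gives

$$\frac d{dt}\sum_{\ell=1}^{L-1}\ell\tau_\ell=-\sum_{\ell=1}^{L-1}\tau_\ell+\sum_{\ell=1}^{L-1}\ell\|d_\ell\|^2. \tag{22}$$

**The Lyapunov function.** By Equation 20, we can choose $\beta$ with $\frac{\rho^2}{16}<\beta<\frac{\lambda-\rho}{8(L-1)}$. Define

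$$V=\varphi\mathcal L+\sum_{\ell=1}^{L-1}w_\ell\mathcal L_{\Psi_\ell}+\beta\sum_{\ell=1}^{L-1}\ell\tau_\ell.$$

Combining Equations 7, 12, 21 and 22, the terms $\langle g,\Omega_L\rangle$ cancel, and

$$\dot V\le-\|g-d_{L-1}\|^2-\Big(\frac{\lambda-\rho}8-\beta(L-1)\Big)\sum_\ell\|d_\ell\|^2-\Big(\beta-\frac{\rho^2}{16}\Big)\sum_\ell\tau_\ell.$$

Lemma 3 applies with $\Gamma^2=\|g\|^2+\|D\|^2+\sum_\ell\tau_\ell$, so every admissible trajectory converges.

An equilibrium that is not a minimizer has a pair with $h<0$. For that pair, $k<0$ and $0<P\le\rho<\lambda$, so the equilibrium is unstable by Lemma 2(i). Avoidance of unstable points completes the proof. ∎

### A.7 Proof of Proposition 4

Since the singular values are distinct, $h\ne0$ for every pair. In the setting of Theorem 1, every pair at $W_*$ is stable by Lemma 2(iii). In that of Theorem 3, we have $0<h<1$, and Lemma 2(ii) applies. Write Equation 6 as $\dot x=f(x)$, with $x=(W,D)$. All eigenvalues of $f'(x_*)$ at $x_*=(W_*,0)$ then have negative real part.

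**Singular perturbation form.** Let $\mu=1/\eta_\perp$, and use the polar decomposition $\Theta_\ell=O_\ell(I+\mu B_\ell)^{1/2}$. With $F_\ell=-\varphi\Psi_{\ell+1}(W-Y)X_\ell^\top$, Equation 3 gives

$$\dot O_\ell=O_\ell\operatorname{skew}(O_\ell^\top F_\ell)+O(\mu),\qquad\mu\dot B_\ell=O_\ell^\top F_\ell+F_\ell^\top O_\ell-8\varphi B_\ell+O(\mu).$$

Form $x$ from the $O_\ell$ and $\Psi_\ell$, and conjugate each $B_\ell$ into the input basis using $O_{\ell-1}\cdots O_0$. Let $e$ be the deviation of the resulting matrices from their stationary value at $\mu=0$. By invariance under changes of hidden bases, we obtain a closed system

$$\dot x=f(x)+\mu f_1(x,e,\mu),\qquad\dot e=-\frac{8\varphi}\mu e+f_2(x,e,\mu), \tag{23}$$

where $f_1$ and $f_2$ are smooth on bounded sets for small $\mu$.

By Tikhonov's theorem (Khalil, 2002, Theorem 11.1), at every fixed positive time $e\to0$ and $x$ tends to the solution of $\dot x=f(x)$ as $\mu\to0$. This justifies Equation 4. It also shows that our trajectory enters any prescribed neighborhood of $(x_*,0)$ once $\mu$ is small.

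**The limiting equilibrium.** Let $\Sigma=I+O(\mu)$ be the symmetric matrix obtained by solving

$$\Sigma^{L-2}(\Sigma^L-H)=4\eta_\perp(I-\Sigma^2)$$

on each eigenspace of $H$, using the implicit function theorem. Let $X^*_\ell$ be the partial products at the limit of orthogonal DFP. Substitution shows that $\Theta_\ell=X^*_{\ell+1}\Sigma X_\ell^{*\top}$ with $\Psi=\Psi^\star$ is an equilibrium of Equation 3. Its coordinates are $(x_\mu,e_\mu)=(x_*,0)+O(\mu)$.

In a chart around $x_*$, take a quadratic Lyapunov function $R_1$ for $f'(x_*)$. By Equation 23, the function $R_1(x-x_\mu)+\|e-e_\mu\|^2$ decays exponentially on a neighborhood of $(x_*,0)$ that is independent of small $\mu$, because the term $-16\varphi\|e-e_\mu\|^2/\mu$ absorbs the cross terms.

Our trajectory therefore converges exponentially in these coordinates. The speed of $(\Theta,\Psi)$ is invariant under changes of hidden bases and vanishes at $(x_\mu,e_\mu)$, so it also decays exponentially. The full state thus converges, with $W\to W_*\Sigma^L=W_*+O(\mu)$. ∎
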